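\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mskt}{\textup{MS}$k$\textup{T}}
\newcommand{\dl}{\Delta}
\newcommand{\bX}{\mathbf{X}}

\title{A short derivation of optimal $k$-tree topology\\ retaining a spanning subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating a joint distribution by a Markov network of tree-width $k$ with the least loss of information amounts to finding a maximum spanning $k$-tree (\mskt), which is NP-hard for $k\geq 2$. Dastjerdi and Cai studied the variant in which the $k$-tree must retain a designated spanning subgraph from a bounded branching-friendly class $\beta$, such as the bounded-degree trees. Their main theorem states that it can be solved in time $O(n^{k+2})$, and they announce the bound $O(n^{k+1})$ without proof.

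This paper gives a short, self-contained proof of the bound $O(n^{k+1})$ for every such class and every fixed $k\geq 1$. It rests on one observation: after the first vertex is added, the construction of a $k$-tree splits into $k+1$ independent constructions. Neither tree-decompositions nor separator properties of $k$-trees are needed.
\end{abstract}

\noindent{\bf Keywords}: Markov network, $k$-tree, tree-width, retained spanning subgraph, dynamic programming

\section{Introduction}

A joint distribution of many random variables is usually too large to store or estimate, so it is approximated by a product of low-order factors. Chow and Liu \cite{CL} showed that the best approximation with tree topology is given by a maximum spanning tree. To let several variables act jointly on another, one passes from trees to $k$-trees \cite{Srebro,Chang}. The resulting maximum spanning $k$-tree problem (\mskt) is NP-hard for every fixed $k\geq 2$ \cite{CM}.

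In applications, part of the topology is often known beforehand, as with the backbone of a biomolecule. The $k$-tree must then retain a given spanning subgraph $H$. The case of a Hamiltonian path was studied by Samad \cite{Samad} and Ding \cite{Thesis}, and admits an $O(n^{k+1})$-time algorithm; see also \cite{RNA}. Ding {\it et al.} \cite[Lemma 2]{Ding} considered all bounded branching-friendly graphs $H$. They sketched an $O(n^{k+2})$-time algorithm and remarked that working with $k$-cliques would save a factor of $n$. Dastjerdi and Cai \cite[Theorem 3]{DC} gave a detailed treatment of the bound $O(n^{k+2})$, centered on bounded-degree trees. They also announced $O(n^{k+1})$, but left out the proof because of its length.\footnote{Statement numbers and comparisons refer to the arXiv texts of \cite{DC,Ding,RNA}. No comparison is made with the full texts of the dissertations, of \cite{Chang}, or of the journal version of \cite{DC}.}

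The recurrences written out in \cite{RNA,Ding,DC} move between $(k+1)$-cliques by exchanging a vertex, and detach one branch at a time. The justification in \cite{DC} passes through a lemma on the order in which edges are created, a lemma comparing the neighbors of a clique with the components it separates, an inductive count of those components, and three propositions on a labeled tree-decomposition.

In this paper we do without all of these steps. We add one vertex to a $k$-clique and distribute the remaining vertices among the $k+1$ faces of the resulting clique, all at once. The condition that $H$ be retained passes directly to the pieces. This is Lemma~\ref{rec}, and for bounded-degree trees it is the only structural argument needed. Evaluated naively, the recurrence takes time $O(n^{k+2})$, and a counting test (Lemma~\ref{test}) reduces this to $O(n^{k+1})$. Two further short arguments (Lemmas~\ref{regrow} and~\ref{few}) cover all bounded branching-friendly graphs, including disconnected ones and those of unbounded degree.

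Several ingredients have earlier sources. Dynamic programming over $k$-sets and the components they leave is due to Arnborg, Corneil and Proskurowski \cite{ACP}. Kangas, Niinim\"aki and Koivisto \cite{KNK} use a recursion over a separator and a set of remaining vertices to learn chordal networks in exponential time. The use of unions of components, the suggestion to index by $k$-cliques, and the idea behind Lemma~\ref{few}(2) all appear in \cite{Ding}. What is offered here is the one-step form of the recurrence with its direct proof, and the constant-time test.

\section{Preliminaries}

Throughout, $k\geq 1$ is fixed and $V=\{1,\dots,n\}$ with $n>k$. We write $A+v$ for $A\cup\{v\}$ and $A-v$ for $A\setminus\{v\}$. Parts of a partition may be empty, and $\max\emptyset=-\infty$. Table look-ups and arithmetic on weights take unit time.

\begin{definition}
Let $S$ be a set of $k$ vertices. A {\it $k$-tree grown from $S$} is obtained from the complete graph on $S$ by adding new vertices one at a time. Each new vertex $v$ is {\it attached} to a $k$-clique $\pi(v)$ of the current graph, that is, joined to exactly the vertices of $\pi(v)$. A {\it $k$-tree} is a graph that can be grown from some $S$.
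\end{definition}

If a clique $Q$ is not contained in $S$ and $y$ is its last-added vertex, then $Q\subseteq\pi(y)+y$. In particular, the $(k+1)$-cliques are the sets $\pi(v)+v$, one for each $v\notin S$. A $k$-tree on $V$ has at most $kn$ edges, and each of them lies in a $(k+1)$-clique.

The following fact is standard. It is not needed when the retained graph is a bounded-degree tree.

\begin{lemma}\label{regrow}
In a $k$-tree $T$, every clique $Q$ with $|Q|\leq k$ lies in a $k$-clique from which $T$ can be grown.
\end{lemma}

\begin{proof}
Use induction on the number of vertices, the case of $k$ vertices being trivial. Let $v$ be the last vertex added. If $v\notin Q$, apply induction to $T-v$ and add $v$ at the end. Otherwise choose a $k$-set $S$ with $Q\subseteq S\subset\pi(v)+v$. Start from $S$, add the remaining vertex of $\pi(v)+v$, and continue with a growth of $T-v$ from $\pi(v)$, which exists by induction.
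\end{proof}

\section{Approximation with $k$-tree topology}\label{approx}

One objective function will serve for both graphs and distributions. Suppose that weights $r(S)$ and $w(S,v)$ in $\mathbb{R}\cup\{-\infty\}$ are given for all $k$-sets $S\subset V$ and all $v\in V\setminus S$. A $k$-tree $T$ grown from $S$ has {\it weight}
\[
w(T)=\sum_{v\in V(T)\setminus S}w(\pi(v),v)
\]
and {\it score} $r(S)+w(T)$.

\begin{definition}
In the problem \mskt$(f)$, the input is a graph $G$ on $V$ with a real value $f(\dl)$ for each permitted $(k+1)$-clique $\dl$. The task is to find a spanning $k$-tree of $G$ whose $(k+1)$-cliques are permitted and have the largest total value, or to report that there is none.
\end{definition}

Put $f=-\infty$ on all other $(k+1)$-sets, and take $r=0$ and $w(S,v)=f(S+v)$. The feasible solutions are then the $k$-trees on $V$ of finite score, and the score is their total value. So $G$ plays no further role.

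Now let $P$ be the distribution of finitely-valued random variables $\bX=(X_v)_{v\in V}$. A $k$-tree $T$ on $V$ grown from $S$ defines the {\it Markov $k$-tree}
$P_T(\bX)=P(\bX_S)\prod_{v\notin S}P(X_v\mid\bX_{\pi(v)})$.
Write $h$ for entropy. Taking the expectation of $\log(P/P_T)$ gives the familiar identity (cf.\ \cite{CL,Ding})
\begin{equation}\label{kl}
D_{KL}(P\parallel P_T)=-h(\bX)+h(\bX_S)+\sum_{v\notin S}h(X_v\mid\bX_{\pi(v)}).
\end{equation}
Hence minimizing the loss of information is maximizing the score for $r(S)=-h(\bX_S)$ and $w(S,v)=-h(X_v\mid\bX_S)$.

\section{$\beta$-retaining \mskt}

A {\it completion} of a graph $H$ on $V$ is any $k$-tree on $V$ that contains $H$.

\begin{definition}[\cite{DC}]
Let $\beta$ be a class of graphs. In {\it $\beta$-retaining} \mskt$(f)$, the input also designates a spanning subgraph $H\in\beta$ of $G$, and only completions of $H$ are allowed as solutions.
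\end{definition}

\begin{definition}[\cite{DC}]
Two $(k+1)$-cliques are {\it neighbors} if they share $k$ vertices. A graph $H$ is {\it $b$-friendly} if, in every completion of $H$, every $(k+1)$-clique has at most $b$ neighbors. A class is {\it bounded branching-friendly} if, for some constant $b$, all its members are $b$-friendly.
\end{definition}

The algorithm will use the hypothesis on $H$ only through the next lemma.

\begin{lemma}\label{few}
Let $S$ be a $k$-clique of a completion $T$ of $H$, and let $C_1,\dots,C_m$ be the components of $H-S$.
\begin{enumerate}
\item[\rm(1)] If $H$ is connected and has maximum degree at most $d$, then $m\leq kd$.
\item[\rm(2)] If $H$ is $b$-friendly, then $m\leq b+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each $C_i$ sends an edge of $H$ to $S$, and there are at most $kd$ such edges.

(2) By Lemma~\ref{regrow}, we may take $T$ to be grown from $S$. For each $i$, grow from $S$ a $k$-tree on $S\cup C_i$ containing $T[S\cup C_i]$, as follows. Add the vertices $u\in C_i$ in the same order as in $T$. The set $\pi(u)\cap(S\cup C_i)$ of earlier neighbors of $u$ is a clique of $T$, hence of the $k$-tree built so far. Extend it to a $k$-clique there by Lemma~\ref{regrow}, and attach $u$ to that clique.

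Carry out these $m$ growths one after another. The result is a completion of $H$, since every edge of $H$ lies within some $S\cup C_i$. The first vertex of each $C_i$ is attached to $S$. This gives $m$ pairwise neighboring $(k+1)$-cliques, so $m-1\leq b$.
\end{proof}

\section{Algorithm}

\subsection{Splitting at the first vertex}

In this subsection $H$ is an arbitrary graph on $V$.

\begin{definition}
A {\it state} is a pair $(S,U)$ of disjoint subsets of $V$, with $|S|=k$, such that every edge of $H$ with an end in $U$ lies within $S\cup U$. Equivalently, $U$ is a union of components of $H-S$. A {\it realization} of the state is a $k$-tree on $S\cup U$, grown from $S$, that contains all these edges. Let $F(S,U)$ be the maximum weight of a realization.
\end{definition}

Clearly $F(S,\emptyset)=0$. The completions of $H$ grown from $S$ are exactly the realizations of $(S,V\setminus S)$, so the optimal score is
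\begin{equation}\label{answer}
\max_{|S|=k}\ \big\{r(S)+F(S,V\setminus S)\big\}.
\end{equation}

\begin{lemma}\label{rec}
For every state $(S,U)$ with $U\neq\emptyset$,
\begin{equation}\label{dp}
F(S,U)=\max\Big\{w(S,v)+\sum_{x\in\dl}F(\dl-x,\,U_x)\Big\},\qquad \dl=S+v,
\end{equation}
where the maximum is over all $v\in U$ and all partitions $(U_x)_{x\in\dl}$ of $U-v$ such that every $(\dl-x,U_x)$ is a state.
\end{lemma}

\begin{proof}
($\geq$) Take such a vertex and partition, and a realization $T_x$ of each $(\dl-x,U_x)$. Attach $v$ to $S$, and then carry out the growths of the $T_x$ one after another. This grows from $S$ a $k$-tree $T$ on $S\cup U$ with
\begin{equation}\label{sum}
w(T)=w(S,v)+\sum_{x\in\dl}w(T_x).
\end{equation}
An edge of $H$ with an end in some $U_x$ lies in $T_x$. Any other edge of $H$ with an end in $U$ joins $v$ to $S$, because $(S,U)$ is a state. So $T$ realizes $(S,U)$.

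($\leq$) Let $T$ realize $(S,U)$, and let $v$ be the first vertex added, so that $\pi(v)=S$. For each $x\in\dl$, start a piece $T_x$ as the complete graph on $\dl-x$. Go through the vertices $u\in U-v$ in their order of addition. Each time, $\pi(u)$ is a clique of one of the pieces. Indeed, if $\pi(u)\subset\dl$, it is one of the sets $\dl-x$. Otherwise its last-added vertex $y$ is outside $\dl$, and $\pi(u)\subset\pi(y)+y$, which is a clique of the piece that received $y$. Attach $u$ to $\pi(u)$ in that piece. At the end, each $T_x$ is a $k$-tree grown from $\dl-x$, the sets $U_x$ of vertices received by the pieces partition $U-v$, and (\ref{sum}) holds.

Let $e$ be an edge of $H$ with an end in $U_x$. It is an edge of $T$ not contained in $\dl$, so it was placed in some piece. That piece is $T_x$, since no other piece meets $U_x$. This shows both that $(\dl-x,U_x)$ is a state and that $T_x$ realizes it. Hence $w(T_x)\leq F(\dl-x,U_x)$ for every $x$.
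\end{proof}

\noindent{\bf Remark.} A single branch must be allowed to hold several components. Let $k=2$, let $G$ be the $2$-tree on $\{1,\dots,7\}$ in which vertices differing by $1$ or $2$ are adjacent, and let $H$ be the path $1,3,2,4,6,5,7$. The triangle $\{3,4,5\}$ has the branches $\{1,2\}$ and $\{6,7\}$ in $G$. Each consists of two components of $H-\{3,4,5\}$, and for any root at least one of them lies below the triangle. The recurrence in the arXiv text of \cite[Section 5.2]{DC} gives each child one component, and so, read literally, misses this solution. Recurrence (\ref{dp}), like that of \cite{Ding}, has no such restriction.

\subsection{Dynamic programming}

For each $k$-set $S$, one graph search of $H-S$ records the component of every vertex, together with the size and the least vertex, or {\it leader}, of every component. We represent a state $(S,U)$ by $S$ and the list of components that make up $U$. If the list has bounded length, then $|U|$ and membership in $U$ are available in constant time.

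\begin{lemma}\label{test}
Let $(S,U)$ be a state, $v\in U$ and $\dl=S+v$, and let $(\dl-x,U_x)$ be a state for each $x\in\dl$. The sets $U_x$ partition $U-v$ if and only if
\begin{enumerate}
\item[\rm(a)] $x\notin U_x$ for every $x\in\dl$;
\item[\rm(b)] the leaders in the $k+1$ lists of the $U_x$ are all distinct and lie in $U$; and
\item[\rm(c)] $\sum_{x\in\dl}|U_x|=|U|-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions are clearly necessary. Conversely, a component of $H-(\dl-x)$ that avoids $x$ is a component of $H-\dl$. So by (a), all listed components are components of the same graph $H-\dl$. By (b) they are distinct, hence disjoint. Each is connected in $H-S$, meets $U$ and avoids $v$, so it lies in $U-v$. By (c) they cover $U-v$.
\end{proof}

\begin{theorem}\label{main}
Fix $k\geq1$. Let $\beta$ be a bounded branching-friendly class, or a class of connected graphs of bounded degree. Given $H\in\beta$ and weights $r,w$, one can find a completion of $H$ and a growth of it with maximum score, or report that none has finite score, in time $O(n^{k+1})$. In particular, $\beta$-retaining \mskt$(f)$ can be solved in time $O(n^{k+1})$.
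\end{theorem}

\begin{proof}
If $H$ has more than $kn$ edges, it has no completion. Otherwise the graph searches above take time $O(n)$ each, and $O(n^{k+1})$ in all.

Let $c$ be the constant $kd$ or $b+1$ from Lemma~\ref{few}. Suppose that $H-S$ has more than $c$ components. Then $S$ is not a clique of any completion, so we may reset all $w(S,v)$ to $-\infty$ without changing the score of any completion. Now $F(S,U)=-\infty$ for every state $(S,U)$ with $U\neq\emptyset$, and we omit these states from (\ref{answer}) and (\ref{dp}). After this is done for all such $S$, every $k$-set has at most $2^c$ states, each with a list of length at most $c$.

Evaluate (\ref{dp}) on these $O(n^k)$ states in order of increasing $|U|$, using a bucket sort. For one state there are at most $n$ choices of $v$. For each $v$ there are at most $2^{c(k+1)}$ ways to choose a state on every face $\dl-x$. Each choice is tested by Lemma~\ref{test}, and evaluated, in constant time. The total time is $O(n^{k+1})$. Formula (\ref{answer}) gives the optimal score, and tracing back the maximizing choices gives a growth that attains it.
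\end{proof}

Applying the theorem to the weights obtained from (\ref{kl}) gives the statistical form of the result.

\begin{corollary}
Let $\beta$ be as in Theorem~\ref{main}, for example the Hamiltonian paths or the trees of degree at most $d$. Given $H\in\beta$ and the entropies of all sets of at most $k+1$ variables, a Markov $k$-tree with the least loss of information among those retaining $H$ can be found in time $O(n^{k+1})$.
\end{corollary}

\subsection{Optimality in complexity}

Dastjerdi and Cai \cite{DC} give evidence that the exponent cannot be lowered, by a reduction from the clique problem in which $f$ is computed from edge weights. When $f$ is an arbitrary table, as here, there is a simple unconditional bound. It is not used in the proof above.

\begin{proposition}
Let $k\geq2$, let $G$ be complete, and let $H$ be the path $1,2,\dots,n$. A deterministic algorithm that finds an optimal completion for every $f$ must read at least $\binom{n}{k+1}-(n-k)$ values of $f$ in the worst case.
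\end{proposition}

\begin{proof}
Every $(k+1)$-set $\dl$ is a clique of some completion. To see this, start from the complete graph on $\dl$ and add the other vertices, keeping consecutive vertices of the current set adjacent. This is possible because the nearest present vertices below and above a new vertex form a clique of size at most $2$, which lies in a $k$-clique by Lemma~\ref{regrow}.

Run the algorithm on $f=0$, and let $T$ be its output. Suppose that it leaves $f(\dl)$ unread for some $\dl$ other than the $n-k$ cliques of size $k+1$ in $T$. Raising $f(\dl)$ to $1$ then leaves the output unchanged, although it is no longer optimal.
\end{proof}

\subsection{Conclusions}

Recurrence (\ref{dp}) holds for every retained graph $H$. When $H$ has no edges, it is an exponential-time algorithm for unrestricted \mskt. Retaining edges removes states, and for a bounded branching-friendly class only a constant number of useful states remain for each $k$-set. The bound $O(n^{k+1})$ then counts the ways to choose a $k$-set and one more vertex.

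\end{document}
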